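\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ones}{\mathbf{e}}
\newcommand{\nmin}{\underline{\nu}}
\newcommand{\nmax}{\overline{\nu}}
\newcommand{\HH}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}

\title{Small Conic Subproblems versus DC-SOS in High-order Moment Portfolio Optimization: A Sharp Local Lower Bound for Polynomial DC Decompositions}
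\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Mean-Variance-Skewness-Kurtosis (MVSK) portfolio model, Niu, Wang, Le Thi and Pham Dinh observed that a Difference-of-Convex-Sums-of-Squares (DC-SOS) decomposition needs fewer iterations than the projective decomposition. They proposed to make its subproblem cheaper by rewriting it with convex quadratic constraints. We show that, in the worst case, no decomposition of bounded degree with a small rewriting of this kind keeps the advantage. The decompositions considered are polynomial and, like theirs, independent of the mean returns. We count the iterations needed to halve the objective gap from the worst starting points near a local minimizer.

For all preference weights $c\ge0$ with $c_1>0$ and $3c_3^2>8c_2c_4$, every $\kappa\ge4$ and infinitely many numbers $n$ of assets, we construct one set of centered returns and a family of mean vectors, each with a designated local minimizer. With an explicit quartic DC-SOS decomposition, Boosted-DCA with exact line search needs one iteration on every member of the family. With any decomposition of bounded degree whose subproblem has a lift with $\exp(o(n^{1/12}))$ second-order cone constraints or matrix inequalities of bounded order, it needs at least $(1-o(1))\frac{\log 2}{4}\kappa-1$ iterations on some member. The $o(1)$ term is uniform in $\kappa$, and the projective decomposition matches the bound. Without boosting, such decompositions need at least order $\kappa$ iterations, whereas the best quartic decomposition needs order $\sqrt\kappa$. The threshold $3c_3^2>8c_2c_4$ is sharp.
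\end{abstract}

\section{Introduction}\label{sec:intro}
The mean-variance model of Markowitz \cite{markowitz} describes a portfolio by two moments of its return. The MVSK model also rewards skewness and penalizes kurtosis, which leads to the minimization of a quartic polynomial over the simplex. One way to find local solutions is to write the objective as a difference of convex (DC) functions $g-h$ and to run the DC Algorithm (DCA) \cite{phamlethi}. Boosted-DCA adds a line search to each step \cite{afv,acv,source}. Every iteration minimizes $g$ plus a linear function, so the choice of $g$ determines both the number of iterations and the cost of each.

Niu, Wang, Le Thi and Pham Dinh \cite{source} compared two choices. In the \emph{projective} decomposition, taken from \cite{phamniu}, $g$ is a multiple of $\|x\|^2$. In a \emph{DC-SOS} decomposition \cite{dcsos}, $g$ and $h$ are convex sums of squares. In their experiments the second choice required fewer iterations but more time on average. They therefore asked for DC-SOS decompositions with easier subproblems \cite[Section 4.2.3]{source}, and suggested passing the subproblem to a solver for convex quadratically constrained programs after adding variables \cite[Section 8]{source}. This raises the question studied here: \emph{how much of the advantage of DC-SOS can be kept by a decomposition whose subproblem has such a reformulation of moderate size?}

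Earlier work treats the two sides of this question separately. On the DC side, Ahmadi and Hall \cite{ah} optimize over polynomial decompositions by linear, second-order cone and semidefinite programming, and Zhang and Niu \cite{zhangniu} use sums of powers of linear forms. Niu \cite{niuflow} shows that a decomposition acts through the metric $\nabla^2g$. Fatemi et al.\ \cite{fatemi} bound from below the number of powers needed to decompose a monomial. Slow examples for DCA and Boosted-DCA are given in \cite{gt,akt}, each for a prescribed pair $(g,h)$. On the conic side, Fawzi \cite{fawzi} and Song and Parrilo \cite{sp} prove that the semidefinite cone is badly approximated by small linear or block-semidefinite lifts. These two papers are the closest to ours in technique. They bound approximation ratios of convex bodies, and by John's theorem the best such ratio is at most a function of the dimension. The loss that we prove is unbounded in a fixed dimension.

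The contributions of this paper are the following.
\begin{itemize}
\item[(i)] We construct MVSK instances, with a free parameter $\kappa$, on which a DC-SOS decomposition has relative condition number at most $2$ at a whole family of local minimizers, while the projective decomposition has about $\kappa$. For DCA without boosting, this decomposition is optimal among those of degree four, up to a factor tending to one (Theorems \ref{thm:sos} and \ref{thm:quartic}).
\item[(ii)] We prove a rigidity theorem. If a convex polynomial of a matrix variable has low degree and a small conic lift, then three curvatures of its rotational average are almost equal (Theorem \ref{thm:rigid}).
\item[(iii)] We deduce that every polynomial decomposition that has low degree and a small conic lift, and does not depend on the mean returns, has relative condition number at least $(1-o(1))\kappa$ somewhere in the family (Theorem \ref{thm:main}). This gives local iteration bounds for DCA, and for Boosted-DCA with exact line search or bounded stepsizes (Corollary \ref{cor:iter}).
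\end{itemize}
We know of no earlier lower bound on DC algorithms in terms of the conic size of their subproblems. The constants in ours are large, so it is an asymptotic worst-case statement and does not conflict with the experiments in \cite{source}.

Section \ref{sec:model} recalls the model, and Section \ref{sec:prelim} defines conic size and local complexity. The instances and their DC-SOS decomposition are given in Section \ref{sec:instance}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:concl} lists open questions. Proofs are in the appendices.

\section{The MVSK Portfolio Model}\label{sec:model}
Consider $n$ assets observed over $T$ periods. The return vector in period $t$ is $\mu+r_t$, where $\mu\in\R^n$ is the mean and the \emph{centered returns} $r_t$ satisfy $\sum_tr_t=0$. Portfolios range over $\Omega=\{x\in\R^n_+:\ones^\top x=1\}$, where $\ones$ is the vector of ones. Given preference weights $c\in\R^4_+$, put
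\[
\psi(z)=c_2z^2-c_3z^3+c_4z^4,\qquad f_0(x)=\frac1T\sum_{t=1}^T\psi(r_t^\top x).
\]
The model is
\begin{equation}\label{mvsk}\tag{MVSK}
\min\{f_\mu(x):=f_0(x)-c_1\mu^\top x:\ x\in\Omega\}.
\end{equation}
In \cite{source} the variance is normalized by $T-1$. This only replaces $c_2$ by $c_2T/(T-1)$ in what follows. All logarithms are natural, and $A[v]$ stands for $\langle v,Av\rangle$.

\section{Preliminaries on DC decompositions and DCA}\label{sec:prelim}
\subsection{Decompositions and their conic size}
\begin{definition}[Decomposition]\label{def:dec}
A \emph{decomposition} is a pair $(g,h)$ of polynomials, both convex on $\Omega$, such that $f_0=g-h$ on $\Omega$ up to an additive constant. Its degree is the degree of $g$. For a mean vector $\mu$ it is used in the form $f_\mu=(g-c_1\mu^\top x)-h$.
\end{definition}
Thus $(g,h)$ may depend in any way on $c$ and on the centered returns, but the mean enters only as a linear term. Both decompositions tested in \cite{source} have this property.

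\begin{definition}[Conic size]\label{def:size}
Let $N\ge1$ and $b\ge2$. A convex set has \emph{size $(N,b)$} if it is a linear image of a set defined by linear equations and at most $N$ further constraints. Each of these is either a second-order cone constraint of any dimension, or a linear matrix inequality of order at most $b$. A decomposition has size $(N,b)$ if the set $\{(x,s):x\in\Omega,\ g(x)\le s\}$ does.
\end{definition}
The number of auxiliary variables is unrestricted. A linear or convex quadratic inequality counts as one constraint with $b=2$. The projective decomposition $g=\frac\eta2\|x\|^2$ therefore has size $(n+1,2)$.

The DC-SOS decomposition of \cite{source} has size $(O(n^4),2)$. Indeed, apart from a convex quadratic, its first component is a nonnegative combination of $O(n^4)$ terms, each a cube $x_i^3$ or the square of a nonnegative convex quadratic. Each such term needs two second-order cone constraints.

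For some preferences a small size costs nothing. Steenkamp \cite{steenkamp} showed that $f_0$ is convex when $3c_3^2\le8c_2c_4$. If $c_4>0$, then up to an affine function
\[
\psi(z)=c_4\Big(z-\frac{c_3}{4c_4}\Big)^4+\Big(c_2-\frac{3c_3^2}{8c_4}\Big)z^2,
\]
and if $c_4=0$ the condition forces $\psi$ to be quadratic. One auxiliary variable for each fourth power gives the following.

\begin{proposition}\label{prop:convex}
If $3c_3^2\le8c_2c_4$, then $(f_0,0)$ is a decomposition of size $(n+T+1,2)$, and DCA with this decomposition solves \eqref{mvsk} in one iteration for every $\mu$.
\end{proposition}

From now on we assume that
\begin{equation}\label{eq:c}
c_1>0,\qquad 3c_3^2>8c_2c_4 .
\end{equation}
The risk-seeking preference $c=(10,1,10,1)$ of \cite{source} is an example.

\subsection{Local complexity of DCA and Boosted-DCA}
Both algorithms have the form
\[
y^k\in\argmin_{x\in\Omega}\ \{g(x)-\langle c_1\mu+\nabla h(x^k),x\rangle\},\qquad x^{k+1}=y^k+\alpha_k(y^k-x^k).
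\]
We consider three stepsize rules.
\begin{itemize}
\item \emph{DCA}: $\alpha_k=0$.
\item \emph{Bounded stepsizes}: any rule with $0\le\alpha_k\le\bar\alpha$, for instance an Armijo search started from $\bar\alpha$.
\item \emph{Exact line search}: $\alpha_k$ is the first local minimizer of $f_\mu(y^k+\alpha(y^k-x^k))$ over feasible $\alpha\ge0$.
\end{itemize}
We work in the relative interior $\ri\Omega$, where the active-set test of \cite{source} always holds. Derivatives are taken within the affine hull of $\Omega$.

Let $x^*\in\ri\Omega$ be a local minimizer of $f_\mu$ with $F:=\nabla^2f_0(x^*)\succ0$. Convexity of $h$ gives $G:=\nabla^2g(x^*)\succeq F$. Let $0<\nmin\le\nmax\le1$ be the extreme eigenvalues of $G^{-1}F$, that is, the extreme values of $F[v]/G[v]$. We call $\chi=\nmax/\nmin$ the \emph{relative condition number}. Put
\[
\varepsilon_k=\limsup_{x^0\to x^*}\frac{f_\mu(x^k)-f_\mu(x^*)}{f_\mu(x^0)-f_\mu(x^*)},\qquad \HH=\inf\{k:\varepsilon_k\le\tfrac12\}.
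\]
We call $\HH$ the \emph{halving number}. For each $k<\HH$, every neighborhood of $x^*$ contains a starting point from which $k$ iterations do not halve the gap.

The next lemma is the classical analysis of steepest descent \cite{akaike,ly}, carried out in the metric $G$. Its proof is in Appendix \ref{app:local}.

\begin{lemma}[Local rates]\label{lem:local}
\leavevmode
\begin{itemize}
\item[(i)] For DCA, $\varepsilon_k=(1-\nmin)^{2k}$ and $\frac{\log2}{2}\big(\frac1{\nmin}-1\big)\le\HH\le\big\lceil\frac{\log2}{2\nmin}\big\rceil$.
\item[(ii)] For stepsizes bounded by $\bar\alpha$, $\HH\ge\frac{\log2}{2}\big(\frac1{(1+\bar\alpha)\nmin}-1\big)$.
\item[(iii)] For exact line search, $\varepsilon_k=\big(\frac{\chi-1}{\chi+1}\big)^{2k}$ and $\frac{\log2}{4}(\chi-1)\le\HH\le\big\lceil\frac{\log2}{4}\chi\big\rceil$.
\end{itemize}
\end{lemma}

\section{A family of \eqref{mvsk} instances and two DC formulations}\label{sec:instance}
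\subsection{The instances}
Fix an even integer $m\ge4$ and a real number $\kappa\ge4$, and let $n=m(m+1)/2$. Let $\cE$ be the space of symmetric $m\times m$ matrices of trace zero, with Frobenius norm $\|\cdot\|$ and spectral norm $\|\cdot\|_{\rm op}$. Its dimension is $n-1$. We use three subsets $\cO\subset\cB\subset\cD$ of $\cE$:
\[
\cO=\{P:P^2=I\},\qquad \cB=\{X:\|X\|_{\rm op}\le1\},\qquad \cD=\{X:\|X\|\le3\sqrt m\}.
\]
Choose a linear isometry $J$ from $\ones^\perp$ onto $\cE$, and set
\[
X(x)=\Lambda J\Big(x-\frac{\ones^\top x}{n}\ones\Big),\qquad \Lambda=4n\sqrt m .
\]
We use $X$ as the coordinate on the affine hull of $\Omega$. Points of $\cD$ satisfy $\|x-\ones/n\|\le 3/(4n)$, so $\cD\subset\ri\Omega$. Define
\[
\varphi(X)=\frac{\kappa+1}{4}\tr X^2+\frac{\kappa-1}{12}\tr X^3 .
\]
This cubic is almost an MVSK objective, as shown in Appendix \ref{app:real}.

\begin{proposition}[Realization by returns]\label{prop:real}
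Under \eqref{eq:c}, there are centered returns over $T=8m^3+4m^2$ periods and a number $\sigma>0$ such that
\[
f_0=\sigma(\varphi+Q)+\text{constant}\quad\text{on }\Omega .
\]
Here $Q$ is a sum of at most $T$ fourth powers of linear forms in $X$, and $0\preceq\nabla^2Q\preceq\frac1m\mathrm{Id}$ on $\Omega$.
\end{proposition}

For each $P\in\cO$, define a mean vector $\mu_P$ by
\[
c_1\mu_P^\top x=\sigma\langle\nabla(\varphi+Q)(P),X(x)\rangle .
\]
Then $P$ is a stationary point of $f_{\mu_P}$. Since $\nmin$ and $\nmax$ are unchanged by affine changes of coordinates and by a common scaling of $g$ and $h$, we omit $\sigma$ from now on.

At $X=\diag(p_1,\dots,p_m)$ we have
\begin{equation}\label{eq:hessphi}
\nabla^2\varphi(X)[V]=\sum_{i,j}\Big(\frac{\kappa+1}{2}+\frac{\kappa-1}{4}(p_i+p_j)\Big)V_{ij}^2 .
\end{equation}
In an eigenbasis of $P\in\cO$, the weight of $V_{ij}^2$ is $\kappa$ if $p_i=p_j=1$, it is $1$ if $p_i=p_j=-1$, and it is $(\kappa+1)/2$ otherwise. Hence the Hessian $F$ of $f_0$ at $P$ satisfies
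\begin{equation}\label{eq:F}
\mathrm{Id}\preceq\nabla^2\varphi(P)\preceq F\preceq\big(1+\tfrac1m\big)\nabla^2\varphi(P),
\end{equation}
and $P$ is a nondegenerate local minimizer of $f_{\mu_P}$. We write $\nmin(P)$, $\chi(P)$ and $\HH(P)$ for the quantities of Section \ref{sec:prelim} at this minimizer. Note that the stiff and the soft directions rotate with $P$, while one decomposition has to serve all $P$.

\subsection{The projective decomposition}
On $\Omega$, the function $\frac\eta2\|x\|^2$ is a multiple of $\|X\|^2$ plus a constant. So $\chi$ is the condition number of $F$, and for every admissible $\eta$,
\begin{equation}\label{eq:proj}
\frac{\kappa}{1+1/m}\le\chi(P)\le\kappa+\frac1m\qquad(P\in\cO).
\end{equation}
Moreover $\|X\|\le\Lambda$ on $\Omega$, so \eqref{eq:hessphi} gives $\nabla^2f_0\preceq\kappa\Lambda\,\mathrm{Id}$ there. Thus $g=\frac{\kappa\Lambda}{2}\|X\|^2$ is admissible, and it has $\nmin(P)\ge1/(\kappa\Lambda)$.

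\subsection{A DC-SOS decomposition}
In \cite{source}, difference-of-squares identities are applied to each monomial. We apply one to the eigenvalues of $X$. Put
\[
\theta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \beta=\frac{(\kappa-1)^2}{192\sqrt\kappa},\qquad \omega=\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2},
\]
so that $\kappa^{-1/2}\le\omega\le\min\{1,4\kappa^{-1/2}\}$, and define
\begin{equation}\label{eq:sos}
g^\star=\beta\tr(X+\theta I)^4+Q,\qquad h^\star=\beta\tr(X+\theta^{-1}I)^4 .
\end{equation}
The next two theorems are proved in Appendix \ref{app:sos}.

\begin{theorem}[A well-conditioned DC-SOS decomposition]\label{thm:sos}
The polynomials $g^\star$ and $h^\star$ are convex sums of squares on $\R^n$ and form a decomposition. It satisfies $\chi(P)\le2$ and $\nmin(P)\ge\omega$ for every $P\in\cO$.
\end{theorem}

\begin{theorem}[Optimality in degree four]\label{thm:quartic}
Every decomposition of degree at most four, of any size, satisfies $\nmin(P)\le(1+\frac1m)\omega$ for some $P\in\cO$.
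\end{theorem}

Note that $\tr Y^4=\min\{\|Z\|^2:Z\succeq Y^2\}$, and that $Z\succeq Y^2$ is a linear matrix inequality of order $2m$. So \eqref{eq:sos} has size $(O(m^3),2m)$: its subproblem is a semidefinite program of polynomial size with one large block.

\section{Lower bound for decompositions of small conic size}\label{sec:lower}
For a degree bound $d\ge2$ and a size $(N,b)$, put
\begin{equation}\label{eq:delta}
\delta=5\cdot10^8\ \frac{b^2d^6(\log N+d\log n)^3}{n^{1/4}} .
\end{equation}
This number does not depend on $\kappa$. For bounded $b$ and $d$, it tends to zero as $n\to\infty$ whenever $\log N=o(n^{1/12})$.

\subsection{Rigidity of convex polynomials with small lifts}
We start from the fact that a set of small size which contains $\cB$ also contains long segments in directions of nearly rank one. Up to polarity and the dependence on $b$, this is the Gaussian-width bound of Fawzi \cite[Theorem 2]{fawzi} and of Song and Parrilo \cite[Theorem 3]{sp}, whose use of hypercontractivity follows Klartag and Regev \cite{kr}. We do not claim it as new. Appendix \ref{app:lift} gives a direct proof of the form we need.

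\begin{lemma}\label{lem:lift}
Let $\cK\subset\cE$ have size $(N,b)$ and contain $\cB$. Then there is a unit vector $v\in\R^m$ such that
\[
\pm\varrho\Big(vv^\top-\frac1mI\Big)\in\cK,\qquad\text{where}\quad \varrho=\frac{\sqrt m}{414\,b\,(2+\log N)^{3/2}} .
\]
\end{lemma}

The next step turns this coarse information on sets into precise information on Hessians. For a polynomial $g$ on $\cE$, let
\[
\bar g(X)=\int g(UXU^\top)\,dU
\]
be its average over the orthogonal group. Take $P\in\cO$ and orthonormal eigenvectors $v,w$ of $P$, and put $V=(vw^\top+wv^\top)/\sqrt2$. By invariance, $\nabla^2\bar g(P)[V]$ depends only on the eigenvalues of $v$ and $w$. We denote it by $\lambda_+$ if both are $1$, by $\lambda_-$ if both are $-1$, and by $\lambda_0$ if they differ.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $g$ be a polynomial of degree at most $d$ on $\cE$. Suppose that $g$ is convex on a convex set containing $\cD$, and that its epigraph over this set has size $(N,b)$. If $\delta<1$, then
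\[
\big|\sqrt{\lambda_\pm}-\sqrt{\lambda_0}\big|\le\frac\delta5\sqrt{\lambda_0}.
\]
\end{theorem}

The proof is in Appendix \ref{app:rigid}. Its idea is that one type of curvature turns into another when $P$ moves a bounded distance in a direction of rank two. Lemma \ref{lem:lift} bounds $\bar g$ in such directions over a much longer distance, of order $\varrho/d^2$. Bernstein's inequality then leaves the curvature almost no room to change.

\subsection{The main theorem}
For $\varphi$, the curvatures $\lambda_+$ and $\lambda_-$ are $\kappa$ and $1$. By Theorem \ref{thm:rigid}, a decomposition of small size reproduces almost none of this contrast.

\begin{theorem}[Main theorem]\label{thm:main}
Assume \eqref{eq:c}, let $m\ge4$ be even and $\kappa\ge4$, and take the centered returns of Proposition \ref{prop:real}. For every decomposition of degree at most $d$ and size $(N,b)$, there is $P\in\cO$ such that
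\[
\chi(P)\ge(1-\delta)\kappa .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Since $\nmin\le1/\chi$, Lemma \ref{lem:local} converts this theorem, Theorem \ref{thm:sos} and \eqref{eq:proj} into iteration counts.

\begin{corollary}[Iteration counts]\label{cor:iter}
In the setting of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] For every decomposition of degree at most $d$ and size $(N,b)$, there is $P\in\cO$ with
\[
\HH(P)\ge\frac{\log2}{4}\big((1-\delta)\kappa-1\big)
\]
for exact line search, and with
\[
\HH(P)\ge\frac{\log2}{2}\Big(\frac{(1-\delta)\kappa}{1+\bar\alpha}-1\Big)
\]
for stepsizes bounded by $\bar\alpha$. The case $\bar\alpha=0$ is DCA.
\item[(ii)] The projective decomposition with exact line search has $\HH(P)\le\lceil\frac{\log2}{4}(\kappa+1)\rceil$ for all $P\in\cO$.
\item[(iii)] For all $P\in\cO$, the DC-SOS decomposition \eqref{eq:sos} has $\HH(P)=1$ with exact line search, and $\HH(P)\le\lceil\frac{\log2}{2}\sqrt\kappa\rceil$ with DCA.
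\end{itemize}
\end{corollary}

Parts (i) and (ii) have the same leading constant when $\delta\to0$. Table \ref{tab} collects the orders of growth, using also Theorem \ref{thm:quartic}. Among quartic decompositions, a halving number bounded in $\kappa$ requires both boosting and a subproblem outside the small conic class.

\begin{table}[ht]
\centering
\caption{Order of $\sup_{P\in\cO}\HH(P)$ as $\kappa\to\infty$ with $n$ fixed.}\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline
Decomposition & DCA & Boosted-DCA, exact line search\\
\hline
Projective, with a suitable $\eta$ & $\kappa$ & $\kappa$\\
Any decomposition with $\delta\le1/2$ & at least $\kappa$ & at least $\kappa$\\
Any decomposition of degree at most four & at least $\sqrt\kappa$ & at least $1$\\
DC-SOS decomposition \eqref{eq:sos} & $\sqrt\kappa$ & $1$\\
\hline
\end{tabular}
\end{table}

Note that three of the hypotheses cannot be dropped.
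\begin{itemize}
\item The inequality $3c_3^2>8c_2c_4$ is necessary, by Proposition \ref{prop:convex}.
\item Some bound on $b$ is necessary, since \eqref{eq:sos} has size $(O(m^3),2m)$.
\item The decomposition must not be built from the solution. If $P$ is known, a large multiple of the quadratic form $F$ is an admissible $g$ of size $(n+1,2)$ with $\chi(P)=1$. For a similar reason, methods that rebuild a quadratic model at each iterate, such as \cite{zp}, are outside our scope.
\end{itemize}

\section{Conclusion and perspectives}\label{sec:concl}
On the instances constructed here, DC-SOS combined with exact line search is locally faster than the projective decomposition by an unbounded factor. This supports the main thesis of \cite{source}. On the same instances, polynomial decompositions of bounded degree that are independent of the mean and have a quadratic reformulation of polynomial size gain asymptotically nothing over the projective one, in the worst case and under the same line search.

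Several questions remain open. (1) We do not know whether a bound proportional to $\kappa$ holds for decompositions that are not polynomial, or that have very high degree. (2) The exponent $1/12$ and the constant in \eqref{eq:delta} have not been optimized. (3) Our iteration bounds do not cover other rules with unbounded stepsizes. In particular they do not cover the Armijo search started from $\sqrt2/\|y^k-x^k\|$, which is used in the experiments of \cite{source} and may leave the basin of a local minimizer.

\appendix
\section{Proof of Lemma \ref{lem:local}}\label{app:local}
Put $A=G^{-1}F$, and let $v_1,v_2$ be $G$-orthonormal eigenvectors of $A$ for $\nmin$ and $\nmax$. For $x=x^*+v$ near $x^*$, the inverse function theorem gives a solution $y$ near $x^*$ of $\nabla g(y)=\nabla g(x)-\nabla f_\mu(x)$. This point is the unique solution of the subproblem, because $g$ is convex on $\Omega$ and $\nabla^2g(y)\succ0$. We have
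\begin{equation}\label{eq:lin}
y-x=-Av+O(\|v\|^2),\qquad f_\mu(x)-f_\mu(x^*)=\tfrac12F[v]+O(\|v\|^3).
\end{equation}

\noindent(i) By \eqref{eq:lin}, $\varepsilon_k=\max_{v\ne0}F[(\mathrm{Id}-A)^kv]/F[v]=(1-\nmin)^{2k}$. The bounds on $\HH$ follow from $\nu\le-\log(1-\nu)\le\nu/(1-\nu)$ for $0<\nu<1$. They are trivial when $\nmin=1$.

\medskip\noindent(ii) We may assume that $\nu:=(1+\bar\alpha)\nmin<1$. Start from $x^0=x^*+\epsilon v_1$. For fixed $k$, induction using \eqref{eq:lin} gives
\[
x^k-x^*=\epsilon\prod_{j<k}\big(1-(1+\alpha_j)\nmin\big)v_1+O(\epsilon^2).
\]
Hence $\varepsilon_k\ge(1-\nu)^{2k}$, and we conclude as in (i).

\medskip\noindent(iii) Let $x=x^*+\epsilon v_\epsilon$ with $\epsilon\to0$ and $v_\epsilon\to v\ne0$. The polynomials
\[
t\mapsto\epsilon^{-2}\big(f_\mu(x+t(y-x))-f_\mu(x^*)\big)
\]
converge coefficientwise to $\frac12F[v-tAv]$. This quadratic is minimized at $t^*=G[Av]/F[Av]\ge1$. For small $\epsilon$, the polynomials are strictly convex on $[1,t^*+1]$ and increasing at its right end, and the corresponding points are feasible. So their first local minimizer on $t\ge1$ tends to $t^*$. The next iterate $x^+$ therefore satisfies
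\[
(x^+-x^*)/\epsilon\to S(v):=v-t^*Av .
\]
Put $\rho=(\chi-1)/(\chi+1)$. Kantorovich's inequality \cite{ly} states that $F[S(v)]\le\rho^2F[v]$. By compactness of the unit sphere, $\varepsilon_1\le\rho^2$, and $x^+\to x^*$ as $x\to x^*$. Iterating gives $\varepsilon_k\le\rho^{2k}$.

For the reverse inequality assume $\rho>0$, and take $v^\pm=v_1/\nmin\pm v_2/\nmax$. Then $t^*=2/(\nmin+\nmax)$, $S(v^\pm)=\rho v^\mp$ and $F[v^+]=F[v^-]$. Since $S$ is positively homogeneous, the starting points $x^*+\epsilon v^+$ give $\varepsilon_k\ge\rho^{2k}$. The bounds on $\HH$ follow from $2/\chi\le-\log\rho\le2/(\chi-1)$, and are trivial when $\chi=1$.\qed

\section{Proof of Proposition \ref{prop:real}}\label{app:real}
By \eqref{eq:c}, the polynomial $\psi''(z)=2c_2-6c_3z+12c_4z^2$ has a simple real root $z_0$. Thus $\psi'''(z_0)\ne0$, and there is $z_1$ with $\psi''(z_1)>0$.

Apply the identity
\[
24uvw=(u+v+w)^3+(u-v-w)^3+(-u+v-w)^3+(-u-v+w)^3
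\]
to each term of $\tr X^3=\sum_{i,j,l}X_{ij}X_{jl}X_{li}$. The four linear forms on the right sum to zero. After multiplication by a real constant, we obtain $4m^3$ linear forms $\ell_j$ on $\cE$ with
\[
\sum_j\ell_j=0,\qquad \frac{\psi'''(z_0)}{6}\sum_j\ell_j^3=\frac{\kappa-1}{12}\tr X^3 .
\]
Likewise, a common multiple of the forms $\pm X_{ij}$ gives $2m^2$ linear forms $\tilde\ell_j$ with
\[
\sum_j\tilde\ell_j=\sum_j\tilde\ell_j^{\,3}=0,\qquad \frac{\psi''(z_1)}{2}\sum_j\tilde\ell_j^{\,2}=\frac{\kappa+1}{4}\tr X^2 .
\]
Let $\tau>0$. To each $\ell_j$ we assign two periods, in which $r_t^\top x$ equals
\[
z_0\,\ones^\top x+\tau^2\ell_j(X(x))\qquad\text{and}\qquad -z_0\,\ones^\top x .
\]
To each $\tilde\ell_j$ we assign two periods, in which it equals
\[
z_1\,\ones^\top x+\tau^3\tilde\ell_j(X(x))\qquad\text{and}\qquad -z_1\,\ones^\top x .
\]
This defines $T=8m^3+4m^2$ vectors $r_t$ with sum zero. Expanding the quartic $\psi$ at $z_0$ and at $z_1$, we get on $\Omega$
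\[
Tf_0=\text{constant}+\tau^6(\varphi+Q),\qquad Q=c_4\tau^2\sum_j\ell_j^4+c_4\tau^6\sum_j\tilde\ell_j^{\,4}.
\]
Since $\Omega$ is compact, $\nabla^2Q\preceq\frac1m\mathrm{Id}$ on $\Omega$ for small $\tau$. Take $\sigma=\tau^6/T$.\qed

\section{Proofs of Theorems \ref{thm:sos} and \ref{thm:quartic}}\label{app:sos}
\paragraph{Theorem \ref{thm:sos}.}
The polynomial $\tr Y^4=\|Y^2\|^2$ is a sum of squares. At $Y=\diag(y_1,\dots,y_m)$, its second derivative in the direction $V$ is
\begin{equation}\label{eq:hess4}
4\sum_{i,j}(y_i^2+y_iy_j+y_j^2)V_{ij}^2\ge0 .
\end{equation}
By orthogonal invariance it is convex on symmetric matrices. So $g^\star$ and $h^\star$ are convex sums of squares. Next,
\[
\theta-\theta^{-1}=\frac{4\sqrt\kappa}{\kappa-1},\qquad \theta^2-\theta^{-2}=\frac{8\sqrt\kappa(\kappa+1)}{(\kappa-1)^2}.
\]
Using $\tr X=0$, we find that up to a constant
\[
g^\star-h^\star=Q+4\beta(\theta-\theta^{-1})\tr X^3+6\beta(\theta^2-\theta^{-2})\tr X^2=Q+\varphi .
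\]

Let $F_0$, $G_0$ and $E$ be the Hessians at $P\in\cO$ of $\varphi$, $g^\star-Q$ and $Q$. The eigenvalues of $P+\theta I$ are $2\sqrt\kappa/(\sqrt\kappa-1)$ and $2/(\sqrt\kappa-1)$. By \eqref{eq:hessphi} and \eqref{eq:hess4}, the weights of $V_{ij}^2$ in an eigenbasis of $P$ are
\[
\begin{array}{c|ccc}
 & p_i=p_j=1 & p_i\ne p_j & p_i=p_j=-1\\ \hline
F_0 & \kappa & (\kappa+1)/2 & 1\\
\omega G_0 & \kappa & (\kappa+\sqrt\kappa+1)/3 & 1
\end{array}
\]
Since $2\sqrt\kappa\le\kappa+1$, this gives $\omega G_0\preceq F_0\preceq\frac32\omega G_0$. We have $F=F_0+E$ and $G=G_0+E$, with $0\preceq E\preceq F_0/m$ and $\omega\le1$. Therefore
\[
\omega G\preceq F\preceq\tfrac32\big(1+\tfrac1m\big)\omega G\preceq2\omega G ,
\]
which proves both bounds.\qed

\paragraph{Theorem \ref{thm:quartic}.}
Let $X_t=\diag(t,t,-t,-t,p_5,\dots,p_m)$, where the $p_i$ are signs with sum zero. Let $V=(e_1e_2^\top+e_2e_1^\top)/\sqrt2$. Then $X_{\pm1}\in\cO$. Since $\theta\le3$, we have $\|X_t\|^2\le m+32\le9m$ for $|t|\le\theta$, so these $X_t$ lie in $\cD$. Consider
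\[
q(t)=\nabla^2g(X_t)[V],\qquad w(t)=\nabla^2\varphi(X_t)[V],\qquad q_0(t)=12\beta(t+\theta)^2 ,
\]
which are polynomials of degree at most two. The previous proof shows that $q_0(t)-w(t)=12\beta(t+\theta^{-1})^2$ and $\omega q_0(\pm1)=w(\pm1)$. Convexity of $g$, $h$ and $Q$ gives $q\ge0$ and $q\ge w$ on $[-\theta,\theta]$. Hence $q-q_0\ge0$ at $-\theta$ and at $-\theta^{-1}$.

The third divided difference of $q-q_0$ at the nodes $-\theta<-1<-\theta^{-1}<1$ vanishes, and its coefficients have signs $-,+,-,+$. So $q-q_0$ cannot be negative at both $-1$ and $1$. Choose $t\in\{-1,1\}$ with $q(t)\ge q_0(t)$. By \eqref{eq:F},
\[
\nmin(X_t)\le\big(1+\tfrac1m\big)\frac{w(t)}{q(t)}\le\big(1+\tfrac1m\big)\omega ,
\]
as claimed.\qed

\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}
We use Bonami's inequality \cite[Theorem 9.21]{odonnell}: if $q$ is a polynomial of degree at most $j$ in independent uniform signs and $p\ge2$, then $\|q\|_{L_p}\le(p-1)^{j/2}\|q\|_{L_2}$. It also holds when $q=(q_i)$ takes values in a Euclidean space, since $\|\sum_iq_i^2\|_{L_{p/2}}\le\sum_i\|q_i\|_{L_p}^2$. Fix $p=2+\log N$, so that $N^{1/p}\le\mathrm e$, and let $p'$ be the conjugate exponent.

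\medskip\noindent$\rhd$ \emph{Step 1: a random point of $\cB$.}
Let $\xi=(\xi_{ij})_{i<j}$ be independent uniform signs. Put $E_{ij}=e_ie_j^\top+e_je_i^\top$ and $W=\sum_{i<j}\xi_{ij}E_{ij}$. For a unit vector $x$, Hoeffding's inequality gives $\Pr(|x^\top Wx|>t)\le2\mathrm e^{-t^2/4}$. The unit sphere has a $\frac14$-net with at most $9^m$ points, and $\|W\|_{\rm op}$ is at most twice the maximum of $|x^\top Wx|$ over this net. So the event $\|W\|_{\rm op}\le7\sqrt m$ has probability
\[
\pi_0\ge1-2\cdot9^m\mathrm e^{-49m/16}\ge\tfrac12 .
\]
Let $\Phi(\xi)=W/(7\sqrt m)$ on this event and $\Phi(\xi)=0$ otherwise. Then $\Phi(\xi)\in\cB$.

The event is invariant under changing the signs of one row and the corresponding column of $W$. For two different pairs $ij$ and $i'j'$, some such change reverses $\xi_{ij}\xi_{i'j'}$. Therefore
\begin{equation}\label{eq:Phi}
\E[\xi_{ij}\Phi(\xi)]=\frac{\pi_0}{7\sqrt m}E_{ij}.
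\end{equation}

\medskip\noindent$\rhd$ \emph{Step 2: normalizing the lift.}
Write $\cK=\Pi(L)$, where $\Pi$ is linear and $L$ is the set of points $z$ of an affine subspace with $A_l(z)\in C_l$ for $l\le N$. The maps $A_l$ are affine, and the $C_l$ are the cones of Definition \ref{def:size}. Choose $z(\xi)\in L$ with $\Pi z(\xi)=\Phi(\xi)$. Let $Z$ be the convex hull of these finitely many points, and let $z^\circ=\E z(\xi)$.

We only use points in the affine hull of $Z$. The smallest face of $C_l$ containing $A_l(z^\circ)$ contains $A_l(Z)$. We replace $C_l$ by this face, regarded in its linear span, and we discard the constraint if the face is $\{0\}$. A nonzero proper face of one of our cones is isomorphic to a semidefinite cone of order less than $b$. So the cones remain of the allowed types, and $A_l(z^\circ)$ is now interior to $C_l$.

Each cone carries a unit $\mathbf 1$, a trace, a determinant and a Euclidean norm $|\cdot|$. For matrices these are the usual ones, with the Frobenius norm. For the cone $\{(a_0,\bar a):\|\bar a\|\le a_0\}$ they are
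\[
\mathbf 1=(1,0),\qquad \tr a=2a_0,\qquad \det a=a_0^2-\|\bar a\|^2,\qquad |a|^2=2(a_0^2+\|\bar a\|^2).
\]
In both cases:
\begin{itemize}
\item $\tr\mathbf 1\le b$; $|a|\le\tr a$ on the cone; and $\mathbf 1+a$ lies in the cone whenever $|a|\le1$.
\item The differential of $\log\det$ at $\mathbf 1$ is $\tr$.
\item Any interior point is sent to $\mathbf 1$ by a linear automorphism of the cone that multiplies $\det$ by a positive constant.
\end{itemize}
We now rescale the lift, in the spirit of \cite{bdp}. Let $z^*$ maximize $\sum_l\log\det A_l((z^\circ+z)/2)$ over $z\in Z$, and put $\bar z=(z^\circ+z^*)/2$. After applying automorphisms, we may assume that $A_l(\bar z)=\mathbf 1$ for all $l$. Then $A_l(z^\circ)$ and $A_l(z^*)$ lie in $C_l$ and sum to $2\cdot\mathbf 1$, so each has trace at most $2b$. First-order optimality of $z^*$ gives
\[
\sum_l\tr A_l(z)\le\sum_l\tr A_l(z^*)\le2bN\qquad(z\in Z).
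\]
Hence $a_l(\xi):=A_l(z(\xi))$ satisfies $\E|a_l|\le2b$ and $\max|a_l|\le2bN$. It follows that
\[
\|a_l\|_{L_{p'}}\le(2b)^{1/p'}(2bN)^{1/p}\le2\mathrm eb .
\]

\medskip\noindent$\rhd$ \emph{Step 3: replacing $\xi_{ij}$ by $u_iu_j$.}
Put $\hat a_{l,ij}=\E[\xi_{ij}a_l(\xi)]$ and $q_l(\xi)=\sum_{i<j}\xi_{ij}\hat a_{l,ij}$. By the inequalities of H\"older and Bonami,
\[
\|q_l\|_{L_2}^2=\E\langle a_l,q_l\rangle\le2\mathrm eb\sqrt p\,\|q_l\|_{L_2},
\]
so $\|q_l\|_{L_2}\le2\mathrm eb\sqrt p$. For $u$ uniform in $\{-1,1\}^m$, put $s_l(u)=\sum_{i<j}u_iu_j\hat a_{l,ij}$. The products $u_iu_j$ are orthonormal, so $\|s_l\|_{L_2}=\|q_l\|_{L_2}$. Bonami's inequality in degree two gives $\|s_l\|_{L_p}\le2\mathrm ebp^{3/2}$. Thus $\E\sum_l|s_l(u)|^p\le N(2\mathrm ebp^{3/2})^p$, and there is $u$ with
\[
\max_l|s_l(u)|\le2\mathrm e^2bp^{3/2}=:1/\gamma .
\]
The vector $\zeta=\sum_{i<j}u_iu_j\E[\xi_{ij}z(\xi)]$ is parallel to the affine hull of $Z$, because $\E\xi_{ij}=0$. It satisfies $A_l(\bar z\pm\gamma\zeta)=\mathbf 1\pm\gamma s_l(u)\in C_l$. So $\bar z\pm\gamma\zeta\in L$, and \eqref{eq:Phi} gives
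\[
\Pi\bar z\pm\frac{\gamma\pi_0}{7\sqrt m}(uu^\top-I)\in\cK .
\]
Since $\Pi\bar z\in\cB$, the point $-\Pi\bar z$ is also in $\cK$. Taking midpoints and $v=u/\sqrt m$, we obtain
\[
\pm\frac{\gamma\pi_0\sqrt m}{14}\Big(vv^\top-\frac1mI\Big)\in\cK .
\]
The coefficient is at least $\sqrt m/(56\mathrm e^2bp^{3/2})\ge\varrho$, and convexity of $\cK$ finishes the proof.\qed

\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}
We use two classical inequalities \cite[Section 5.1]{be}.
\begin{itemize}
\item \emph{Chebyshev.} If a polynomial of degree at most $d$ is bounded in absolute value by $M$ on $[-1,1]$, then at $t\ge1$ it is bounded by $M\cosh(d\operatorname{arccosh}t)$. At $t=1+d^{-2}$ this is at most $M\cosh\sqrt2\le3M$.
\item \emph{Bernstein.} A trigonometric polynomial $\Theta$ of degree at most $d$ satisfies $\max|\Theta''|\le d^2\max|\Theta|$.
\end{itemize}
Subtracting a constant, assume $\bar g(0)=0$. The polynomial $\bar g$ is convex on $\cD$. By invariance $\nabla\bar g(0)=0$, so $\bar g\ge0$ on $\cD$.

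\medskip\noindent$\rhd$ \emph{Step 1: $\lambda_0$ controls $\bar g$ on $\cB$.}
The elements of $\cE$ fixed by the stabilizer of $P\in\cO$ are the multiples of $P$. As $\cO$ is a single orbit, there is one number $\lambda$ such that $\nabla\bar g(P)=\lambda P$ for all $P\in\cO$.

If $v$ and $w$ have opposite eigenvalues, rotating their plane shows that $V=(vw^\top+wv^\top)/\sqrt2$ is tangent to $\cO$ at $P$. Differentiating along $\cO$ gives $\nabla^2\bar g(P)V=\lambda V$, so $\lambda=\lambda_0$. By convexity,
\[
\bar g(P)\le\langle\nabla\bar g(P),P\rangle=m\lambda_0=:M .
\]
Since $m$ is even, the vertices of $\{y\in[-1,1]^m:\sum_iy_i=0\}$ are sign vectors. Hence $\cB$ is the convex hull of $\cO$, and
\[
\cB\subset\cK:=\{X\in\cD:\bar g(X)\le M\}.
\]

\medskip\noindent$\rhd$ \emph{Step 2: $\cK$ has small size.}
Polynomials of degree at most $d$ on $\cE$ form a space of dimension $\binom{n-1+d}{d}\le n^d$, and the polynomials $g(U\cdot U^\top)$ form a compact subset of it. By Carath\'eodory's theorem,
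\[
\bar g(X)=\sum_jw_j\,g(U_jXU_j^\top)
\]
is a convex combination of at most $n^d+1$ of them. (A similar averaging of lifts, credited to Aubrun, appears in \cite[Section 3]{fawzi}.)

So $\cK$ is described by $X\in\cD$, $g(U_jXU_j^\top)\le s_j$ and $\sum_jw_js_j\le M$. It has size $(N',b)$ with $N'=(n^d+1)N+2$. Since $n\ge10$ and $d\ge2$, we have $2+\log N'\le2(\log N+d\log n)$.

Let $\varrho$ be the radius given by Lemma \ref{lem:lift} for $\cK$. Put $a=\varrho/(4d^2)$ and
\begin{equation}\label{eq:delta1}
\delta_1:=\frac{4d^2\sqrt m}{a^2}=\frac{64\cdot414^2\,b^2d^6(2+\log N')^3}{\sqrt m}\le\frac\delta5 .
\end{equation}
The last inequality uses $8\cdot64\cdot414^2<10^8$ and $\sqrt m\ge n^{1/4}$. As $\delta<1$, we have $1<a\le\sqrt m$.

The set $\cK$ is orthogonally invariant, so the conclusion of Lemma \ref{lem:lift} holds for every unit vector. Taking midpoints, we see that the symmetric convex set $\cK_0=\cK\cap(-\cK)$ contains $\frac\varrho2(vv^\top-ww^\top)$ for all unit vectors $v,w$. It also contains $\cB$.

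\medskip\noindent$\rhd$ \emph{Step 3: $\bar g$ is bounded on a large square.}
Fix $\varsigma\in\{-1,1\}$. Let
\[
X_0=\diag(\varsigma,0,0,p_4,\dots,p_m),\qquad Y=e_2e_2^\top-e_3e_3^\top,\qquad V=\frac{e_1e_2^\top+e_2e_1^\top}{\sqrt2},
\]
where the signs $p_i$ are chosen so that $\tr X_0=0$. Both $Y$ and $\sqrt2V$ have the form $vv^\top-ww^\top$, so $\frac\varrho2Y$ and $\frac\varrho2V$ lie in $\cK_0$. Hence $tY+sV\in d^{-2}\cK_0$ for $|t|,|s|\le a$. Since $X_0\in\cB$,
\[
X_0+tY+sV\in(1+d^{-2})\cK_0 .
\]
We have $0\le\bar g\le M$ on $\cK_0$. Chebyshev's inequality on lines through the origin gives
\begin{equation}\label{eq:square}
|\bar g(X_0+tY+sV)|\le3M\qquad(|t|,|s|\le a).
\end{equation}

\medskip\noindent$\rhd$ \emph{Step 4: the curvature varies slowly.}
Let $q(t)=\nabla^2\bar g(X_0+tY)[V]$, a polynomial of degree at most $d$. The matrices $X_0\pm\varsigma Y$ lie in $\cO$, and their first two diagonal entries are $\varsigma$ and $\pm\varsigma$. Hence
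\[
q(\varsigma)=\lambda_\varsigma,\qquad q(-\varsigma)=\lambda_0 ,
\]
where $\lambda_{\pm1}$ means $\lambda_\pm$. For $|t|\le a$ we have $\|X_0+tY\|^2\le m+2a^2\le3m$, so $q(t)\ge0$.

For such $t$, the number $q(t)$ is the second derivative at $\vartheta=0$ of the trigonometric polynomial $\bar g(X_0+tY+a\sin\vartheta\,V)$. By \eqref{eq:square} and Bernstein's inequality, $a^2q(t)\le3d^2M$; here the factor $a^2$ comes from the chain rule, so that the second derivative just mentioned equals $a^2q(t)$ and $q(t)$ is obtained from it after division by $a^2$.

Thus $\Theta(\vartheta)=q(a\sin\vartheta)$ is a nonnegative trigonometric polynomial of degree at most $d$, bounded by $3d^2M/a^2$. A second use of Bernstein's inequality gives
\[
|\Theta''|\le B:=3d^4M/a^2 .
\]
For all real $s$ we have $0\le\Theta(\vartheta+s)\le\Theta(\vartheta)+s\Theta'(\vartheta)+Bs^2/2$. This yields Glaeser's inequality $\Theta'^2\le2B\Theta$. So $\sqrt{\Theta+\epsilon}$ is Lipschitz with constant $\sqrt{B/2}$ for each $\epsilon>0$, and hence so is $\sqrt\Theta$.

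The values $t=\pm1$ correspond to angles at distance $2\arcsin(1/a)\le\pi/a$. Therefore
\[
\big|\sqrt{\lambda_\varsigma}-\sqrt{\lambda_0}\big|\le\frac\pi a\sqrt{\frac B2}=\pi\sqrt{\frac32}\ \frac{d^2\sqrt{m\lambda_0}}{a^2}\le\delta_1\sqrt{\lambda_0},
\]
and \eqref{eq:delta1} completes the proof.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
If $\delta\ge1$ there is nothing to prove. Otherwise Theorem \ref{thm:rigid} applies to $g$, since $\cD\subset\Omega$. It gives
\[
\lambda_-\ge\Big(\frac{1-\delta/5}{1+\delta/5}\Big)^2\lambda_+\ge\Big(1-\frac{4\delta}5\Big)\lambda_+ .
\]
Fix $P_0\in\cO$, together with unit directions $V^0_+$ and $V^0_-$ of the types that define $\lambda_+$ and $\lambda_-$. By the definition of $\bar g$,
\[
\lambda_\pm=\int\nabla^2g(UP_0U^\top)[UV^0_\pm U^\top]\,dU .
\]
So there is $U$ such that, with $P=UP_0U^\top$, $V_\pm=UV^0_\pm U^\top$ and $G=\nabla^2g(P)$,
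\[
G[V_-]\ge\Big(1-\frac{4\delta}5\Big)G[V_+].
\]
Here $G\succeq F\succ0$. By \eqref{eq:hessphi} and \eqref{eq:F}, $F[V_+]\ge\kappa$ and $F[V_-]\le1+1/m$. Consequently
\[
\chi(P)\ge\frac{F[V_+]}{G[V_+]}\cdot\frac{G[V_-]}{F[V_-]}\ge\frac{1-4\delta/5}{1+1/m}\,\kappa\ge(1-\delta)\kappa ,
\]
where the last step uses $1/m\le\delta/5$.\qed

\begin{thebibliography}{99}\small
\bibitem{akt} H. Abbaszadehpeivasti, E. de Klerk, A. Taylor. On the convergence rate of the boosted difference-of-convex algorithm (DCA). arXiv:2510.16569.
\bibitem{ah} A. A. Ahmadi, G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. \emph{Math. Program.} 169 (2018).
\bibitem{akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.} 11 (1959).
\bibitem{acv} F. J. Arag\'on Artacho, R. Campoy, P. T. Vuong. The boosted DC algorithm for linearly constrained DC programming. arXiv:1908.01138.
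\bibitem{afv} F. J. Arag\'on Artacho, R. M. T. Fleming, P. T. Vuong. Accelerating the DC algorithm for smooth functions. \emph{Math. Program.} 169 (2018).
\bibitem{be} P. Borwein, T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{bdp} J. Bri\"et, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.} 153 (2015).
\bibitem{fatemi} P. Fatemi, H. Maskan, A. Yurtsever, S. Sra. The multi-block DC function class: theory, algorithms, and applications. arXiv:2604.17560.
\bibitem{fawzi} H. Fawzi. On polyhedral approximations of the positive semidefinite cone. \emph{Math. Oper. Res.} 46 (2021). arXiv:1811.09649.
\bibitem{gt} S. Gratton, Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970.
\bibitem{kr} B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{Proc. 43rd STOC} (2011).
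\bibitem{ly} D. G. Luenberger, Y. Ye. \emph{Linear and Nonlinear Programming}, 3rd ed. Springer, 2008.
\bibitem{markowitz} H. Markowitz. Portfolio selection. \emph{J. Finance} 7 (1952).
\bibitem{niuflow} Y.-S. Niu. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926.
\bibitem{dcsos} Y.-S. Niu, H. A. Le Thi, T. Pham Dinh. On difference-of-SOS and difference-of-convex-SOS decompositions for polynomials. arXiv:1803.09900.
\bibitem{source} Y.-S. Niu, Y.-J. Wang, H. A. Le Thi, T. Pham Dinh. High-order moment portfolio optimization via an accelerated difference-of-convex programming approach and sums-of-squares. arXiv:1906.01509.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{phamlethi} T. Pham Dinh, H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. \emph{Acta Math. Vietnam.} 22 (1997).
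\bibitem{phamniu} T. Pham Dinh, Y.-S. Niu. An efficient DC programming approach for portfolio decision with higher moments. \emph{Comput. Optim. Appl.} 50 (2011).
\bibitem{sp} D. Song, P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
\bibitem{steenkamp} A. Steenkamp. Convex scalarizations of the mean-variance-skewness-kurtosis problem in portfolio selection. arXiv:2302.10573.
\bibitem{zhangniu} H. Zhang, Y.-S. Niu. A Boosted-DCA with power-sum-DC decomposition for linearly constrained polynomial programs. arXiv:2205.02571.
\bibitem{zp} R. Zhou, D. P. Palomar. Solving high-order portfolios via successive convex approximation algorithms. arXiv:2008.00863.
\end{thebibliography}
\end{document}
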